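# Density and Size Thresholds for Segregation in the Noiseless Multi-class Schelling Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Larger and denser cities are observed to be more segregated. We study how density and size act in the multi-class Schelling game of Venkatasubramanian et al., in which randomly placed agents accept only moves that raise their utility. The city has $Q$ blocks of $M\to\infty$ sites, with fixed positive class and vacancy densities. For any number of classes and any $Q\ge2$, the city stays macroscopically mixed forever if the Hessian of the potential is negative definite. If the Hessian has a positive eigenvalue, the city phase separates permanently within a bounded number of offers per agent. For two classes without mutual attraction, size has its own threshold inside the mixed regime. No enclave survives when $\ln Q/M$ is below an explicit entropy $s_*$. Under an accessibility condition, $Qe^{-Ms_*+o(M)}$ enclaves survive above it. For two identical, equally numerous classes with linear affinity $\alpha\in(2,8)$, size lowers the density at which enclaves appear exactly when $\alpha>10/3$. For small $s=\lim\ln Q/M>0$, that density is then $2/\alpha-(3\alpha-10)s/6+O(s^2)$.

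## I. Introduction

Cities are often expected to bring different socioeconomic groups together. Mobility data analyzed by Nilforoshan et al. [1] point the other way: larger and denser cities are more segregated. Venkatasubramanian et al. [2] proposed an explanation through a block version of Schelling's game [3]. On the strength of a thermodynamic analogy and simulations, they predicted that one or two classes separate when the potential of the game is locally non-concave. They accounted for city size by supposing that affinity is stronger in larger cities.

Two questions remain. Does the agent-based process obey the Hessian criterion? And can size matter when preferences and densities are held fixed?

The first question cannot be settled by linear stability analysis. An agent responds only to the sign of a utility difference, so the drift is discontinuous at the mixed state. Moreover, in the two-class examples that segregate in [2], the exactly uniform configuration is a strict Nash equilibrium. One has to show that the process avoids an absorbing state lying within the range of its initial fluctuations.

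In this work we prove the criterion for any number of classes, uniformly in the number of blocks (Theorem 1). We then show that size does matter for two classes, through rare enclaves, and we compute its threshold under an accessibility condition (Theorems 2 and 4). Our starting point for the second result is an observation in the supplement of [2]: one-class simulations can separate slightly below the spinodal when a few blocks start out unusually dense.

Block Schelling games and their potential go back to Grauwin et al. [4], who found the stationary states under logit noise. The noiseless rule was simulated by Jensen et al. [5]. Mean-field and stability analyses are available for smooth rates or fixed tolerance thresholds [6–9]. Rigorous results on noiseless dynamics concern swaps or flips on rings and lattices [10–12], where rare initial patterns also seed segregation. City size was examined numerically in [13]. We know of no earlier proof of either threshold for the present dynamics.

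Two ingredients have precedents. Indefinite quadratic forms are classical certificates of instability [14]. Swenson, Murray and Kar [15] combined finite-time arrival with a null-set argument to show that best-response dynamics avoid mixed equilibria. Lemma 3 below follows that plan, but our flow can collapse volume, so their volume estimate must be replaced.

## II. Mathematical Formulation: Improving Moves and the Potential

There are $k\ge1$ classes and $Q\ge2$ blocks of $M$ sites. The state of block $i$ is its vector of class densities $x_i$ in the simplex $\Delta=\{x\in[0,1]^k:\sum_cx_c\le1\}$. Write $n(x)=\sum_cx_c$ and $v(x)=1-n(x)$. The effective utility of class $c$ is

$$h_c(x)=u_c(x_c)+\sum_{d\ne c}a_{cd}x_d-\ln x_c+\ln v(x),\tag{1}$$

where $u_c\in C^2[0,1]$ and $a_{cd}=a_{dc}$. We set $h_c=-\infty$ if $v=0$, and $h_c=+\infty$ if $x_c=0<v$. The model of [2] has $u_c=\alpha_cx_c-\beta_cx_c^2$ and $a_{cd}=0$.

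Fix $\rho$ in the interior of $\Delta$, and put $\bar\rho=n(\rho)$ and $\nu=v(\rho)$. Initially, $\lfloor\rho_cQM\rfloor$ agents of each class $c$ are placed uniformly at random.

Each pair consisting of an agent and a vacancy in another block produces offers at rate $1/(QM)$. The agent moves if its utility, counting itself at the destination, strictly increases. Write $h_{ic}=h_c(x_i)$, $h^+_{ic}=h_c(x_i+e_c/M)$ and $v_i=v(x_i)$. Then class $c$ moves from block $l$ to block $i$ at rate

$$\frac MQ\,x_{lc}\,v_i\,\mathbf 1\{h^+_{ic}>h_{lc}\}.\tag{2}$$

Each agent receives offers at rate less than one, and each block takes part in moves at rate at most $M$.

Throughout, $M\to\infty$ with $\rho$ and the utilities fixed, while $Q=Q(M)$ is arbitrary unless restricted. "With high probability" (whp) means with probability tending to one. The letters $\kappa$ and $C$ denote positive constants, independent of $M$ and $Q$, that may change from line to line.

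We have $h=\nabla\phi$, where

$$\phi(x)=\sum_c\int_0^{x_c}u_c+\sum_{c<d}a_{cd}x_cx_d-\sum_cx_c\ln x_c-v\ln v .$$

Its exact lattice counterpart [4] is

$$\phi_M(x)=\frac1M\sum_c\sum_{m=1}^{Mx_c}\Big[u_c\big(\tfrac mM\big)-\ln\tfrac mM\Big]+\sum_{c<d}a_{cd}x_cx_d+\frac1M\sum_{m=1}^{Mn(x)}\ln\big(1-\tfrac mM\big),$$

with $\ln0$ read as $-\ln^2M$. Then $\phi_M\to\phi$ uniformly. For large $M$, every move raises $\Phi=Q^{-1}\sum_i\phi_M(x_i)$ by the mover's gain divided by $QM$. With the same reading of $\ln 0$, this gain is positive and $O(\ln^2M)$. The process therefore stops at a Nash equilibrium, called an arbitrage equilibrium in [2].

Define

$$H=\nabla^2\phi(\rho),\qquad y(x)=h(x)-h(\rho),\qquad W(x)=\phi(\rho)+h(\rho)\cdot(x-\rho)-\phi(x).$$

Thus $\nabla W=-y$ and $|W(x)|\le C|x-\rho|^2$ on $\Delta$. We measure phase separation by

$$S(t)=\frac1Q\sum_i|x_i(t)-\rho|^2 .$$

Agents are conserved and $\mathbb ES(0)=O(1/M)$. Hence

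$$\overline W(t):=\frac1Q\sum_iW(x_i(t))=\Phi(0)-\Phi(t)+o(1),\tag{3}$$

where the error tends to zero in probability, uniformly in $t$.

## III. Segregation in the Multi-class System: The Density Threshold

**Theorem 1.** *Let $k\ge1$, and let $Q=Q(M)\ge2$ be arbitrary.*

*(a) If $H$ is negative definite, then $\sup_{t\ge0}S(t)\to0$ in probability.*

*(b) If $H$ has a positive eigenvalue, there are $\kappa,T>0$, depending only on $\rho$ and the utilities, such that for each $t\in(0,T]$, whp*

$$S(t')\ge\kappa t^2\quad\text{for all }t'\ge t .$$

*In particular, the final equilibrium is macroscopically phase separated.*

The threshold is therefore the spinodal. Between the binodal and the spinodal, the potential is maximized by a separated state, but the agents do not reach it. Beyond the spinodal, separation starts at once. There is no delay of order $\ln M$, as there would be if fluctuations grew exponentially.

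For $k\ge2$ identical, equally numerous classes in the model of [2], the largest eigenvalue of $H$ is

$$\alpha-2\beta\bar\rho/k-k/\bar\rho .$$

When $\beta=0$, the threshold density is $k/\alpha$.

To see the difficulty in part (b), take the example $\alpha=5$, $\beta=0$, $\rho=(\frac14,\frac14)$ of [2]. Here

$$H=\begin{pmatrix}-1&-2\\-2&-1\end{pmatrix}.$$

The diagonal is negative, so any agent who leaves the uniform configuration is worse off. The instability is collective.

The proof (Appendix A) follows the quantity $(x_i-x_j)^{\mathsf T}H(x_i-x_j)$ for pairs of blocks. To leading order its drift is nonnegative, and it is bounded below in terms of the gap between the utility *ranks* of the two blocks. Few pairs can have close ranks, and this forces linear growth. Part (a) is proved in Appendix B.

## IV. Segregation in the Two-class System: The Size Threshold

Now take two classes, green and red, and write $x=(g,r)$. Assume that $a_{GR}\le0$ and that $H$ is negative definite. By Theorem 1, almost every block stays near $\rho$. Fix a sufficiently small $\varepsilon_0>0$. Call a block an *enclave* if its final state is farther than $\varepsilon_0$ from $\rho$, and let $\mathcal N$ be the number of enclaves.

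Let $\pi=\rho/\bar\rho$ and $p(x)=x/n(x)$ be the class shares of the city and of a block. Define

$$J(x)=\sum_cx_c\ln\frac{p_c(x)}{\pi_c},\qquad J(0)=0.\tag{4}$$

Up to normalization, $J$ is the block's contribution to Theil's segregation index [16].

A block is *tipping* if its over-represented class weakly prefers it to the mixed state, while the other class weakly prefers the mixed state. Formally, $\mathcal T$ is the set of interior points $x\ne\rho$ such that, for some labelling $\{c,d\}=\{G,R\}$,

$$p_c(x)\ge\pi_c,\qquad y_c(x)\ge0\ge y_d(x).$$

Every zero of $y$ other than $\rho$ belongs to $\mathcal T$. Put

$$s_*=\inf_{x\in\mathcal T}J(x).\tag{5}$$

For $x^\dagger\in\mathcal T$, define

$$x^\circ=\begin{cases}\bar\rho\,p(x^\dagger),&n(x^\dagger)\ge\bar\rho,\\ x^\dagger+(\bar\rho-n(x^\dagger))\pi,&n(x^\dagger)<\bar\rho.\end{cases}$$

We call $x^\dagger$ *accessible* if two conditions hold:

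- **(i)** $y(x^\dagger)=0$ and $\nabla^2\phi(x^\dagger)$ is invertible.
- **(ii)** On the segment $[x^\circ,x^\dagger)$, both $y_G$ and $y_R$ have the strict sign of $n(x^\dagger)-\bar\rho$.

Condition (ii) says that a block can approach $x^\dagger$ purely by filling up, or purely by emptying. It is vacuous if $n(x^\dagger)=\bar\rho$.

**Theorem 2.** *Let $k=2$, $a_{GR}\le0$, and let $H$ be negative definite.*

*(a) If $\mathcal T$ is empty, then $\mathcal N=0$ whp, for every $Q(M)$.*

*(b) If $\limsup\,(\ln Q)/M<s_*$, then $\mathcal N=0$ whp.*

*(c) Suppose that $s_*>0$ is attained at an accessible point, and that $(\ln Q)/M\to s\in(s_*,\infty)$. Then*

$$\frac{\ln\mathcal N}{M}\to s-s_*\quad\text{in probability}.$$

The exponent involves the class shares, with no additional cost for the change in total density. In particular, it is generally smaller than the cost of finding $x^\dagger$ in the initial placement. A typical seed starts at the ordinary total density and then fills or empties through improving moves. The proof is in Appendix C.

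The hypotheses are automatic, apart from nondegeneracy, when neither class has a non-monotone utility on its own. In the model of [2] with $\beta_c\ge0$, this includes all $\alpha_c\le4$.

**Proposition 3.** *In the setting of Theorem 2, suppose that $u_c'(x_c)\le1/x_c+1/(1-x_c)$ on $(0,1)$ for both classes, and that $\mathcal T\ne\emptyset$. Then $s_*$ is positive and attained. Every minimizer is a zero of $y$ and satisfies (ii).*

## V. Two Identical Classes: Parametric Regimes

Let $u_c=\alpha x_c$, $a_{GR}=0$ and $\rho=(\bar\rho/2,\bar\rho/2)$. Define

$$h_0(n)=\frac{\alpha n}2+\ln\frac{2(1-n)}n,$$

$$F(w)=w\coth w+\ln\Big[(\alpha-2w\coth w)\frac{\sinh w}w\Big],$$

$$s(w)=\frac2\alpha\,w\coth w\,\big(w\tanh w-\ln\cosh w\big).$$

**Theorem 4.** *Let $2<\alpha<8$.*

*(a) For any $Q(M)\ge2$, the final class imbalance $Q^{-1}\sum_i(g_i-r_i)^2$ tends to zero in probability if $\bar\rho<2/\alpha$. It exceeds a positive constant whp if $\bar\rho>2/\alpha$.*

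*(b) If $\alpha\le10/3$ and $\bar\rho<2/\alpha$, then whp there is no enclave, however large the city is.*

*(c) If $\alpha>10/3$, there is $w_1>0$ such that the equations*

$$s=s(w),\qquad h_0(\rho_*)=F(w),\qquad 0<w<w_1,$$

*define a strictly decreasing function $\rho_*(s)$. Suppose that $(\ln Q)/M\to s\in(0,s(w_1))$. Then whp there is no enclave if $\bar\rho<\rho_*(s)$, and there are exponentially many if $\rho_*(s)<\bar\rho<2/\alpha$. As $s\to0$,*

$$\rho_*(s)=\frac2\alpha-\frac{3\alpha-10}6\,s+O(s^2).\tag{6}$$

*For $\alpha=5$, one may take $w_1=\ln2$.*

Proposition 3 and Theorem 4 are proved in Appendix D. Part (a) places the onset of two-class segregation at $\alpha=2$, where the numerical search in [2] gave $2.023$. For the value $\alpha=5$ used in that paper, the curve in (c) runs through the following points.

| $(\ln Q)/M$ | $0$ | $0.0082$ | $0.0349$ | $0.0891$ |
|---|---|---|---|---|
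| $\rho_*$ | $0.400$ | $0.393$ | $0.372$ | $0.331$ |

## VI. Discussion

Density and size play different roles in this game. For given preferences, the class densities decide whether a positive fraction of the city separates, and the answer is the same for two blocks as for arbitrarily many. Size decides whether a mixed two-class city contains enclaves. Thus a larger city can develop segregated neighborhoods at a lower density, even though its inhabitants have the same preferences as those of a smaller one.

This gives only partial support to the proposed explanation of the findings in [1]. The enclaves form a vanishing fraction of the blocks, and they require $Q$ to be exponential in $M$. For large blocks, size alone cannot turn a strictly stable mixed city into a macroscopically segregated one. That requires a change in density or in preferences, such as the stronger affinity supposed in [2].

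Several questions remain open. We have not treated the marginal case, in which the largest eigenvalue of $H$ is zero, or identified the final phases beyond the spinodal. When no minimizer in (5) is accessible, we obtain only a lower bound on the size threshold. The exact size threshold for three or more classes is also unknown.

## Appendix A: Instability of the mixed state

We prove Theorem 1(b). Let $\mathcal L$ be the generator. By passing to subsequences, we may assume that $Q$ is constant or tends to infinity. The final constants will not depend on the subsequence.

Fix a closed ball $\mathbb B$ about $\rho$ in the interior of $\Delta$. Let $T$ be a small constant, such that in particular the ball of radius $4T$ about $\rho$ lies in $\mathbb B$. Put $t_m=2^mM^{-1/2}\ln M$ for $m\ge0$.

### The drift of a pair of blocks

For a block $l$ in $\mathbb B$, let $\mu_{lc}=h_{lc}+h^+_{lc}$. For distinct blocks $i,j$ in $\mathbb B$, define their rank gap by

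$$D_{ij}=\min_c\frac1Q\#\{l:\ x_l\in\mathbb B,\ \mu_{lc}\text{ lies between }\mu_{ic}\text{ and }\mu_{jc}\},$$

with the endpoints included.

**Lemma 1.** *If $\mathcal A$ is a set of $\theta Q^2$ ordered pairs of distinct blocks in $\mathbb B$, then $\sum_{\mathcal A}D_{ij}\ge\theta^2Q^2/(8k)$.*

*Proof.* For each $c$, list the blocks in $\mathbb B$ by increasing $\mu_{lc}$. If $D_{ij}\le d$, then $i$ and $j$ are fewer than $dQ$ places apart in one of these lists. At most $2kdQ^2$ ordered pairs have this property. Take $d=\theta/(4k)$. ∎

Write $z=x_i-x_j$ and $\Psi_{ij}=z^{\mathsf T}Hz$. By diagonalization, $|\Psi_{ij}|\le C|Hz|^2$, even if $H$ is singular.

**Lemma 2.** *If $t_0\le t\le T$ and $x_i,x_j$ are within $3t$ of $\rho$, then for large $M$*

$$\mathcal L\Psi_{ij}\ge\kappa|Hz|D_{ij}-Ct^2 .$$

*Proof.* Let $b_i=\mathcal Lx_i$. Then $\mathcal L\Psi_{ij}=2Hz\cdot(b_i-b_j)+O(1/M)$, and $1/M=o(t^2)$. By (2),

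$$b_{ic}=\frac1Q\sum_{l\ne i}\Big[v_ix_{lc}\mathbf 1\{h^+_{ic}>h_{lc}\}-x_{ic}v_l\mathbf 1\{h^+_{lc}>h_{ic}\}\Big].$$

We have $h_{ic}-h_{jc}=(Hz)_c+O(t^2)$. For a large constant $C_1$, the classes with $|(Hz)_c|\le C_1t^2$ contribute $O(t^2)$ to both sides of the claimed inequality.

Consider any other class. By symmetry, assume $(Hz)_c>0$, and drop the index $c$ from $h$ and $\mu$. Then $h_i-h_j\gg1/M$, whereas $|h_l^+-h_l|\le C/M$ in $\mathbb B$. A block $l\ne i,j$ contributes to $Q(b_{ic}-b_{jc})$ the amount

$$v_jx_{lc}\mathbf 1\{h_j^+\le h_l<h_i^+\}+x_{jc}v_l\mathbf 1\{h_j<h_l^+\le h_i\}+O(t).\tag{A1}$$

The terms with $l=i$ and $l=j$ each contribute $v_ix_{jc}\ge\kappa$.

Suppose that $x_l\in\mathbb B$ and $\mu_j\le\mu_l\le\mu_i$. There are two cases.

- If $\mu_l$ is in the lower half of this interval, the two right-hand inequalities in (A1) hold. At least one left-hand inequality also holds, since otherwise $\mu_l<\mu_j$.
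- If $\mu_l$ is in the upper half, the two left-hand inequalities hold. At least one right-hand inequality also holds, since otherwise $\mu_l>\mu_i$.

In both cases an indicator in (A1) equals one. Therefore $b_{ic}-b_{jc}\ge\kappa D_{ij}-Ct$. Multiply by $(Hz)_c=O(t)$ and sum over classes. ∎

Call a pair $(i,j)$ *regular* if, for all $t\in[t_0,T]$, the following hold throughout $[0,t]$:

- both blocks are within $3t$ of $\rho$;
- the martingale part of $\Psi_{ij}$ is at most $t^{9/4}$ in absolute value.

The first requirement holds whp. Indeed, $|x_i(0)-\rho|\le t_0$ whp, and the moves of a block are dominated by a Poisson process of rate $M$.

Stop the martingale when the first requirement fails. Its variance at time $t_{m+1}$ is at most $Ct_m^3/M$. By Doob's inequality, the second requirement fails with probability at most

$$o(1)+C\sum_mt_m^{-3/2}/M=o(1).$$

Hence whp all but a fraction $o(1)$ of the pairs are regular. For a regular pair, $t\in[t_0,T]$ and $0\le\tau\le\tau'\le t$, Lemma 2 gives

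$$\Psi_{ij}(\tau')\ge\Psi_{ij}(\tau)+\kappa\int_\tau^{\tau'}\sqrt{(\Psi_{ij})_+}\;D_{ij}-Ct^{9/4}.\tag{A2}$$

### Pairs that start to separate

**Lemma 3.** *There is $\gamma>0$, depending only on $H$ and $\rho$, such that whp at least $2\gamma Q^2$ ordered pairs are regular and satisfy $\Psi_{ij}(t_0)\ge t_0^{17/8}$.*

*Proof.* Both $t_0^{17/8}$ and $t_0^{9/4}$ are $o(1/M)$. By (A2), it suffices to find a fixed positive fraction of pairs with $\Psi_{ij}>1/M$ at some time in $[0,t_0]$. Put

$$\xi_i(\tau)=\sqrt M\,\big(x_i(\tau/\sqrt M)-\rho\big),\qquad \xi_{ij}=\xi_i-\xi_j.$$

*Case $Q\to\infty$.* By the central limit theorem for sampling without replacement, any four of the $\xi_i(0)$ converge to independent Gaussian vectors. Their covariance $\operatorname{diag}(\rho)-\rho\rho^{\mathsf T}$ is nonsingular. By Chebyshev's inequality, the fraction of pairs with $\xi_{ij}(0)^{\mathsf T}H\xi_{ij}(0)>1$ converges in probability to a constant. This constant is positive because $H$ has a positive eigenvalue.

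*Case $Q$ constant.* We show that every pair qualifies. The vector $\xi(0)$ converges to a nondegenerate Gaussian on $X=\{\xi:\sum_i\xi_i=0\}$. The drift of $\xi$ is bounded and its martingale part vanishes in the limit. So the processes are tight, with Lipschitz limits.

Pass to a limit jointly with the time integrals of $\mathbf 1\{h^+_{ic}>h_{lc}\}-\mathbf 1\{h^+_{lc}>h_{ic}\}$. Every limit solves the differential inclusion

$$\dot\xi_{ic}=\frac{\rho_c\nu}Q\sum_l\sigma^c_{il},\qquad\sigma^c_{il}=-\sigma^c_{li}\in\operatorname{Sgn}\big((H\xi_{il})_c\big),\tag{A3}$$

where $\operatorname{Sgn}$ is the sign function with $\operatorname{Sgn}(0)=[-1,1]$. We do not need uniqueness of solutions.

Let $q(\xi)=\sum_i\xi_i^{\mathsf T}H\xi_i$. For any two solutions $\xi,\xi'$, antisymmetry and the monotonicity of $\operatorname{Sgn}$ give

$$\frac d{d\tau}q(\xi-\xi')=\frac\nu Q\sum_{c,i,l}\rho_c\,(\sigma^c_{il}-\sigma'^{\,c}_{il})\,(H\xi_{il}-H\xi'_{il})_c\ge0,\tag{A4}$$

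and every summand is nonnegative.

First let $\xi'$ be $\xi$ with the labels $i$ and $j$ exchanged. Then $q(\xi-\xi')=2\psi$, where $\psi=\xi_{ij}^{\mathsf T}H\xi_{ij}$. Keeping only the terms of (A4) for this pair gives

$$\dot\psi\ge\frac\kappa Q|H\xi_{ij}|\ge\frac{\kappa'}Q\sqrt{|\psi|}.$$

If $\psi$ is ever positive, it tends to infinity. Otherwise it reaches zero in finite time and stays there. In that case $H\xi_{ij}(m)=0$ at some integer time $m$.

Fix $i,j,m$. Let $Y\subset X$ be the set of initial points having a solution with $H\xi_{ij}(m)=0$. This set is closed, since locally uniform limits of solutions are solutions. We claim that $Y$ is null.

Let $\Pi$ project each $\xi_i$ orthogonally onto the positive spectral subspace of $H$, and let $X_+=\Pi X$. Take two points of $Y$ whose difference lies in $X_+$, with corresponding solutions $\xi,\xi'$. By (A4),

$$\kappa|\xi(0)-\xi'(0)|^2\le q\big(\xi(m)-\xi'(m)\big)\le C|\Pi\xi(m)-\Pi\xi'(m)|^2 .$$

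Both $\Pi\xi(m)$ and $\Pi\xi'(m)$ lie in the proper subspace of $X_+$ on which the $i$th and $j$th components agree. So each slice of $Y$ parallel to $X_+$ is a Lipschitz image of a subset of that subspace. Each slice is therefore null, and Fubini's theorem proves the claim.

It follows that almost surely $\psi\to\infty$ for every pair. Given $\epsilon>0$, there is thus a fixed $\tau$ such that, along the convergent subsequence, all pairs satisfy $\Psi_{ij}(\tau/\sqrt M)>1/M$ with limiting probability at least $1-\epsilon$. Finally, $\tau/\sqrt M\le t_0$ for large $M$, and there are at least $Q^2/2$ ordered pairs. ∎

### Growth to the macroscopic scale

Let $\mathcal A_m$ be the set of regular pairs with $\Psi_{ij}(t_{m'})\ge t_{m'}^{17/8}$ for all $m'\le m$. Take a pair in $\mathcal A_m$ and a time $t\in[t_{m+1},t_{m+2}]$ with $t\le T$.

For small $T$, we have $\Psi_{ij}(t_m)>Ct^{9/4}$. The right side of (A2), started at $\tau=t_m$, is then a positive function $f(\tau')\le\Psi_{ij}(\tau')$ with $f'\ge\kappa\sqrt f\,D_{ij}$. Hence

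$$\sqrt{\Psi_{ij}(t)}\ge\frac\kappa2\int_{t_m}^tD_{ij}.$$

Lemma 1 holds for every set of pairs at every time. So each $\mathcal A\subset\mathcal A_m$ of size $\theta Q^2$ satisfies

$$\sum_{\mathcal A}\sqrt{\Psi_{ij}(t)}\ge\kappa\,\theta^2Q^2t.\tag{A5}$$

Apply this to $\mathcal A=\mathcal A_m\setminus\mathcal A_{m+1}$ at $t=t_{m+1}$. Each term on the left is at most $t^{17/16}$, so $\theta\le Ct_{m+1}^{1/16}$. These losses sum to at most $CT^{1/16}$, which is less than $\gamma$ for small $T$. By Lemma 3, whp $|\mathcal A_m|\ge\gamma Q^2$ for all $t_m\le T$.

The drift of the potential is

$$\mathcal L\Phi=\frac1{Q^2}\sum_{i\ne j}\sum_cx_{jc}v_i\,(h^+_{ic}-h_{jc})_+ .$$

At time $t$, the two orientations of a pair in $\mathcal A_m$ together contribute at least $\kappa\sqrt{\Psi_{ij}}-Ct^2$ to the sum. All other terms are nonnegative. Applying (A5) to $\mathcal A_m$ and decreasing $T$ once more, we find that whp $\mathcal L\Phi\ge\kappa t$ throughout $[t_1,T]$.

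The martingale part of $\Phi$ on $[0,T]$ has variance $O(\ln^4M/(QM))$. Therefore $\Phi(t)-\Phi(0)\ge\kappa t^2$ whp, for each fixed $t\in(0,T]$. Since $\Phi$ never decreases, (3) yields, whp,

$$CS(t')\ge-\overline W(t')\ge\kappa t^2\quad\text{for all }t'\ge t.\tag{A6}$$

This proves Theorem 1(b). ∎

## Appendix B: Stability of the mixed state

For small $\delta>0$, call a block *typical* if it is within $\delta$ of $\rho$. Call the city *calm* if at most $\delta Q$ blocks are atypical. Let $\zeta$ be the first time at which the city is not calm. We always choose $\delta$ after all other parameters, and then take $M$ large.

In a calm city, consider an atypical block at $x$. By (2), class $c$ enters and leaves it at the respective rates

$$Mv(x)\big(\rho_cA_c^{\rm in}+O(\delta)\big),\qquad Mx_c\big(\nu A_c^{\rm out}+O(\delta)\big).\tag{B1}$$

Here $A_c^{\rm in},A_c^{\rm out}\in[0,1]$ are the fractions of typical partners for which the move is accepted. They satisfy:

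- $A_c^{\rm in}=1$ if $y_c(x+e_c/M)>C\delta$, and $A_c^{\rm in}=0$ if $y_c(x+e_c/M)<-C\delta$;
- $A_c^{\rm out}=1$ if $y_c(x)<-C\delta$, and $A_c^{\rm out}=0$ if $y_c(x)>C\delta$.

Moves with atypical partners have total rate at most $\delta M$.

**Lemma 4.** *Let $K\subset\Delta$ be closed and contain no zero of $y$. For small $\delta$ and large $M$, the following hold.*

*(a) In a calm city, a block in $K$ exchanges agents with typical blocks at rate at least $\kappa M$, through moves with gain at least $\kappa$. In particular, a calm equilibrium has no block in $K$.*

*(b) Let $U\subset\Delta$, $f\ge0$ and $A\ge0$. Suppose that $\mathcal Lf(x_i)\le A\mathbf 1_K(x_i)$ whenever the city is calm and $x_i\in U$. Let $\tau$ be a stopping time, and let $\tau'$ be the first time from $\tau$ on at which $x_i\notin U$. Then*

$$\mathbb E\big[f(x_i(\tau'\wedge\zeta));\tau<\zeta\big]\le\mathbb E\big[f(x_i(\tau));\tau<\zeta\big]+C_KA .$$

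*Proof.* (a) If $v(x)$ is small, the most numerous class has $y_c<-1$ and leaves. If $v(x)$ is bounded below and some $x_c$ is small enough, then $y_c(x+e_c/M)>1$ and class $c$ enters. The rest of $K$ is a compact subset of the interior, on which $\max_c|y_c|\ge\kappa$. In each case (B1) gives the claim.

(b) By (a), $\mathcal L\Phi\ge\kappa Q^{-1}\#\{i:x_i\in K\}$ before time $\zeta$. Since $\Phi$ is bounded and the blocks are exchangeable,

$$\mathbb E\int_0^\zeta\mathbf 1_K(x_i(t))\,dt\le C_K.$$

Now apply Dynkin's formula. ∎

The bound in (b) is independent of how long the process runs. This is what allows arbitrary $Q$.

*Proof of Theorem 1(a).* Choose a small closed ball $U$ about $\rho$. On a slightly larger ball, $W\ge\kappa|x-\rho|^2$ and $y$ vanishes only at $\rho$. Choose $\omega>0$ such that $W\ge3\omega$ just outside $U$. Put

$$K=U\cap\{W\ge\omega/2\},\qquad f=e^{M\max(W,\omega)}.$$

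For a block in $K$, a move with a typical partner changes $MW$ by minus the mover's gain, up to $O(\delta)$. A move with an atypical partner changes $MW$ by $O(1)$. By Lemma 4(a),

$$\mathcal Lf\le Mf\,(C\delta-\kappa)\le0$$

wherever $W\ge\omega+C/M$ in $U$. Elsewhere in $U$, we have $\mathcal Lf\le CMe^{\omega M}\mathbf 1_K$.

A given block starts in $U\cap\{W\le\omega\}$ whp. By Lemma 4(b), it then leaves $U$ by time $\zeta$ with probability at most $CMe^{-2\omega M}$. So the fraction $\theta$ of blocks that have been outside $U$ by time $\zeta$ tends to zero in probability. By (3),

$$\kappa S(t)\le\overline W(t)+C\theta\le o(1)\quad\text{for all }t\le\zeta .$$

But $S(\zeta)>\delta^3$ if $\zeta<\infty$. Hence $\zeta=\infty$ whp, and the theorem follows. ∎

Consequently, when $H$ is negative definite, $\zeta=\infty$ whp for *every* fixed $\delta>0$.

## Appendix C: Mathematical analysis of enclaves

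We prove Theorem 2. If $\mathcal T$ is empty, $\rho$ is the only zero of $y$. Part (a) then follows from Lemma 4(a) with $K=\{|x-\rho|\ge\varepsilon_0\}$.

Now let $0<s_*<\infty$. Bounded $Q$ is covered by Theorem 1(a), so assume $Q\to\infty$. Define

$$\Gamma(x)=\binom{M(g+r)}{Mg}\pi_G^{Mg}\pi_R^{Mr},\qquad J_M=-\frac1M\ln\Gamma .$$

Then $J_M\to J$ uniformly, and one move changes $J_M$ by $O(M^{-1}\ln M)$.

### Upper bound

Fix $0<\epsilon<s_*/4$ and $0<\lambda<1$. Put

$$K=\{\epsilon/2\le J\le s_*-\epsilon/2\},\qquad U=\{J_M<s_*-\epsilon\},\qquad f=e^{\lambda M\max(J_M,\epsilon)}.$$

The set $K$ contains no zero of $y$. On $K$, the density $n$ is bounded below and $p$ is bounded away from $\pi$. Consider $x\in K$ with $p_G>\pi_G$; the other case is symmetric.

There is $\eta>0$ such that every such $x$ satisfies one of the following:

$$\text{(I)}\ \ y_G<-\eta,\qquad\qquad\text{(II)}\ \ v\ge\eta\ \text{ and }\ y_R>\eta .$$

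To see this, suppose that both fail along a sequence with $\eta\to0$. Since $g$ is bounded below, the failure of (I) bounds $v$ below. The failure of (II) then bounds $r$ below. Any limit point is therefore an interior point of $\Delta$ that lies in $\mathcal T$ and has $J<s_*$, a contradiction.

In case (I), $A_G^{\rm in}=0$ and $A_G^{\rm out}=1$. In case (II), $A_R^{\rm in}=1$ and $A_R^{\rm out}=0$.

An entry of class $c$ multiplies $\Gamma^{-\lambda}$ by $(p_c/\pi_c)^\lambda+o(1)$. An exit multiplies it by $(\pi_c/p_c)^\lambda$. At points of $U$ with $J_M\ge\epsilon+CM^{-1}\ln M$, equation (B1) therefore gives

$$\frac{\mathcal Lf}{Mf}=v\bar\rho\sum_cA_c^{\rm in}\big(p_c^\lambda\pi_c^{1-\lambda}-\pi_c\big)+\nu n\sum_cA_c^{\rm out}\big(p_c^{1-\lambda}\pi_c^\lambda-p_c\big)+O(\delta)+o(1).\tag{C1}$$

In the first sum, the green bracket is nonnegative and the red one is nonpositive. In the second sum, these signs are reversed. In each sum the two brackets add up to at most $-\kappa$, by the strict form of Hölder's inequality.

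In case (I), the first sum is thus nonpositive and the second is at most $-\kappa$. In case (II), the first sum is at most $-\kappa$, the second is nonpositive, and $v\ge\eta$. So (C1) is negative for small $\delta$. At all other points of $U$, we have $\mathcal Lf\le e^{2\epsilon M}\mathbf 1_K$.

Revealing the sites of a block one at a time shows that $\mathbb P(x_i(0)=x)\le e^{o(M)}\Gamma(x)$. There are at most $(M+1)^2$ states, so $\mathbb Ef(x_i(0))\le e^{\epsilon M}+e^{o(M)}$. By Lemma 4(b),

$$\mathbb P(\zeta=\infty,\ \text{block }i\text{ is ever outside }U)\le Ce^{-\lambda M(s_*-\epsilon)+2\epsilon M}.$$

The closed set $\{J\le s_*-\epsilon/2,\ |x-\rho|\ge\varepsilon_0\}$ contains no zero of $y$. By Lemma 4(a), every enclave of a calm equilibrium therefore lies outside $U$.

We may take $\epsilon$ arbitrarily small and $\lambda$ arbitrarily close to one. Markov's inequality now proves part (b) and the upper bound in part (c).

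### Lower bound

Let $x^\dagger=(g^\dagger,r^\dagger)$ be an accessible minimizer, say with $p_G(x^\dagger)>\pi_G$. Fix a small $\theta>0$. We will use repeatedly that $y_G$ strictly decreases in $r$, and $y_R$ strictly decreases in $g$.

**Step 1: a route past $x^\dagger$.** The route ends at a point $x''$ with $g''>g^\dagger$ and $r''<r^\dagger$, within $O(\theta)$ of $x^\dagger$. There are three cases.

*Filling, $n(x^\dagger)>\bar\rho$.* The first leg runs from $x^\circ$ to $x'=(1-\theta)x^\dagger$. The second leg increases $g$ alone, to slightly beyond $g^\dagger$. On this leg $y_G>0$. For $g\le g^\dagger$, this follows by comparison with the point of $[x',x^\dagger]$ having the same $g$. It extends slightly further by continuity.

*Emptying, $n(x^\dagger)<\bar\rho$.* The first leg runs from $x^\circ$ to $x'=x^\dagger+\theta\pi$. The second leg decreases $r$ alone, to slightly below $r^\dagger$. By the same comparison, $y_R<0$ on this leg.

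*Equal densities.* The route is the single point $x''=x^\dagger+\theta(1,-1)$.

**Step 2: a block that completes the route is trapped.** By (i), there are points arbitrarily close to $x^\dagger$ with $y_G>0>y_R$. Choose one, $x^*$, with $g^*<g''$ and $r^*>r''$. Choose $\eta>0$ so small that these signs persist on the square of half-width $2\eta$ about $x^*$. Put

$$U=\{g\ge g^*-\eta,\ r\le r^*+\eta\}.$$

On $U$, the green share exceeds $\pi_G$ by a margin independent of small $\theta$. So every block that ends in $U$ is an enclave.

By monotonicity, $y_G\ge\kappa$ on the strip $U\cap\{|g-g^*|\le\eta\}$, and $y_R\le-\kappa$ on the strip $U\cap\{|r-r^*|\le\eta\}$. Let $K$ be the union of these strips. For $\Lambda\ge1$, put

$$f=e^{\Lambda M(g^*-g)_+}+e^{\Lambda M(r-r^*)_+}.$$

In the first strip, greens enter at rate at least $\kappa M$ and leave at rate $O(\delta M)$. In the second strip, reds leave at rate at least $\kappa M$ and enter at rate $O(\delta M)$. For small $\delta$, each term of $f$ therefore has nonpositive drift, except within $1/M$ of its kink. Thus $\mathcal Lf\le C_\Lambda M\mathbf 1_K$ on $U$.

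By Lemma 4(b), a given block reaches $\{g\ge g^*,\ r\le r^*\}$ and then leaves $U$ before $\zeta$ with probability at most $C_\Lambda Me^{-\Lambda\eta M}$. Choose $\Lambda\eta>s+1$. Then whp no block does so.

**Step 3: the cost of the route.** Consider first the filling and emptying cases. Take a thin tube around the first leg, in which the signs in (ii) persist. Call a block a *candidate* if it starts in this tube with exactly $N_0=\lfloor\bar\rho M\rfloor$ agents.

In a calm city, (B1) gives the following lower bounds on the proportions of a candidate's total move rate:

- when filling in the tube, entries of class $c$ make up at least $(1-\theta)\pi_c$;
- when emptying in the tube, exits of class $c$ make up at least $(1-\theta)p_c$;
- on the second leg, the required move makes up at least a constant $\kappa_0$ independent of $\theta$.

Using auxiliary coins, discard candidates at their moves so that these retained proportions become exact. Any other move also discards the candidate. So does leaving the tube during the first leg, or failing to end that leg at a prescribed lattice point $x'_M\to x'$.

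Let $\chi(x)$ be the probability that the resulting killed Markov chain completes the route from $x$. Let $\chi_i(t)$ be its value at block $i$. We set $\chi_i=0$ for non-candidates and discarded blocks, and $\chi_i=1$ after completion. By construction, each $\chi_i(t\wedge\zeta)$ is a martingale with values in $[0,1]$.

To estimate $\chi_i(0)$, first fill the sites independently, with class probabilities $\lfloor\rho_cQM\rfloor/(QM)$. A block has $N_0$ agents with probability $e^{-o(M)}$. Up to a factor $1+o(1)$ in probabilities, their classes are then independent with law $\pi$.

In the filling case, list the initial residents followed by the arrivals. Apart from a survival factor of at least $(1-\theta)^M$, this is an independent sequence with law $\pi$. Its first $Mn(x'_M)$ terms have counts $Mx'_M$ with probability $\Gamma(x'_M)$. Given these counts, their order is uniform, so the path follows the first leg whp.

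In the emptying case, list the initial residents in reverse order of uniformly random removal. The first $Mn(x'_M)$ terms have counts $Mx'_M$ with probability $\Gamma(x'_M)$. The remaining terms are independent of these, and they follow the direction $\pi$ by the law of large numbers. Again the path follows the first leg whp.

The second leg takes $O(\theta M)$ moves. Since $\Gamma(x'_M)=e^{-MJ(x')+o(M)}$ and $J(x')=s_*+O(\theta)$, we obtain

$$\mathbb E\chi_i(0)\ge e^{-M(s_*+C\theta)},\tag{C2}$$

with $C$ independent of $\theta$.

In the case of equal densities, let $\chi_i$ be the indicator that block $i$ starts at a prescribed lattice point tending to $x''$. Then (C2) follows directly from the binomial formula.

**Step 4: concentration.** Put $Z(t)=\sum_i\chi_i(t\wedge\zeta)$, and take $\theta$ so small that $s>s_*+C\theta$. Under independent filling, Chernoff's bound gives

$$Z(0)\ge\tfrac12Qe^{-M(s_*+C\theta)},$$

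except with probability doubly exponentially small in $M$. Our initial law is obtained by conditioning on the class totals, an event of probability at least $(QM+1)^{-2}=e^{-O(M)}$. So the same bound holds whp under that law.

Each move changes at most two of the martingales $\chi_i$. Conditioning on the initial state and comparing quadratic variations gives

$$\mathbb E\big[(Z(\infty)-Z(0))^2\big]\le2\sum_i\mathbb E\big[\chi_i(\zeta)^2\big]\le2Z(0).$$

Thus $Z(\infty)\ge Z(0)/2$ whp.

A calm equilibrium has no candidate still under way, since such a block would have an available move. On $\{\zeta=\infty\}$, therefore, $Z(\infty)$ counts the blocks that completed the route. By Step 2, whp all of them are enclaves. Letting $\theta\to0$ proves part (c). ∎

## Appendix D: Explicit thresholds

*Proof of Proposition 3.* Under the hypothesis, all four partial derivatives of $h$ are negative in the interior of $\Delta$.

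At a point of $\mathcal T$ with $p_G\ge\pi_G$ and $y_G\ge0\ge y_R$, we have $r\le Cg$, $g\le Cv$ and $v\le Cr$. The same holds with the classes exchanged. So $\mathcal T\cup\{\rho\}$ is a compact subset of the interior.

The matrix $H^{-1}$ has negative diagonal entries and positive off-diagonal entries. Near $\rho$, the conditions $y_G\ge0\ge y_R$ and $y\ne0$ therefore force $g<\rho_G$ and $r>\rho_R$. Together with the symmetric statement, this shows that $\mathcal T$ avoids a neighborhood of $\rho$.

On the ray $p=\pi$, the functions $y_G$ and $y_R$ have the same strict sign away from $\rho$. So $\mathcal T$ is compact and misses the zero set of $J$. Hence $s_*$ is positive and attained.

At a minimizer with $p_G>\pi_G$, we have $\partial_gJ>0>\partial_rJ$. If $y_G>0$ there, a small increase of $r$ stays in $\mathcal T$ and lowers $J$. If $y_R<0$, a small decrease of $g$ does the same. Hence $y=0$ at the minimizer. Condition (ii) follows from monotonicity, since the segment lies coordinatewise below $x^\dagger$ in the filling case and above it in the emptying case. ∎

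*Proof of Theorem 4.* The largest eigenvalue of $H$ is $\alpha-2/\bar\rho$. The common utility on the diagonal $g=r$ is $h_0(n)$, which strictly decreases because $\alpha<8$.

It follows that $W\ge0$ on the diagonal. Concavity of the entropy gives

$$\phi(g,r)\le\phi(n/2,n/2)+\frac\alpha4(g-r)^2.$$

Hence $-W\le\alpha(g-r)^2/4$. Part (a) now follows from Theorem 1(a) and (A6).

For the remaining parts, let $\bar\rho<2/\alpha$. The diagonal contains no point of $\mathcal T$. By symmetry, consider $g>r$, and use the coordinates $n=g+r$ and $w=\frac12\ln(g/r)$. Then

$$h_G-h_R=\alpha n\tanh w-2w,\qquad J=n\,(w\tanh w-\ln\cosh w).$$

Thus $h_G\ge h_R$ exactly when $n\ge n_w:=(2/\alpha)\,w\coth w$. On the curve $n=n_w$, substitution gives $h_G=h_R=F(w)$ and $J=s(w)$. Both $n_w$ and $s(w)$ strictly increase. Also,

$$F(0)=h_0(2/\alpha)<h_0(\bar\rho).$$

Along a ray of fixed $w$, we have $\partial_nh_c=\alpha p_c-1/(n(1-n))$. Both utilities therefore strictly decrease along the ray if $\alpha(1+\tanh w)\le8$. A point of $\mathcal T$ on such a ray has $n\ge n_w$, and so

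$$h_0(\bar\rho)\le h_G\le F(w).\tag{D1}$$

Put $b=w\coth w-1$. Then $0<b<w$, $b\le w^2/3$ and $wb'=w^2-b-b^2$. Differentiation shows that, while $n_w<1$, the derivative $F'(w)$ has the sign of $\alpha-A(w)$, where

$$A(w)=4+2b-\frac{2b}{w^2-b^2},\qquad A(0+)=\frac{10}3 .$$

(b) Let $\alpha\le10/3$. Then $n_w<1$ implies $b<2/3$, and

$$A(w)\ge4+2b-\frac2{3-b}>\frac{10}3 .$$

So $F$ decreases. Inequality (D1) applies to every ray and can never hold. Hence $\mathcal T$ is empty, and Theorem 2(a) applies.

(c) Let $\alpha>10/3$. Choose $w_1>0$ such that $n_w<1$, $F'>0$ and $\alpha(1+\tanh w)\le8$ on $(0,w_1]$. For $\alpha=5$, the choice $w_1=\ln2$ works. Indeed, $\tanh w_1=3/5$, and on this interval $b<0.16$, so that $n_w<1$ and $A<5$.

Suppose that $h_0(\bar\rho)=F(w)$ with $0<w\le w_1$. By (D1), no point of $\mathcal T$ has parameter less than $w$. A point of $\mathcal T$ with parameter $w'\ge w$ has $J\ge s(w')\ge s(w)$. So $s_*=s(w)$, and it is attained at the zero $x^\dagger$ of $y$ with coordinates $(n_w,w)$.

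This point is accessible. Condition (ii) holds because $n_w>\bar\rho$ and both utilities decrease along its ray. For condition (i), note that $\partial_n(h_G-h_R)\ne0$, while $h_G$ has derivative $F'(w)\ne0$ along the curve $h_G=h_R$.

If instead $h_0(\bar\rho)>F(w_1)$, the same argument gives $s_*\ge s(w_1)$. Theorem 2(b) and (c) now give the stated threshold. The function $\rho_*(s)$ strictly decreases because $F$ and $s$ increase and $h_0$ decreases.

Finally,

$$F(w)-F(0)=\frac{3\alpha-10}{6(\alpha-2)}w^2+O(w^4),\qquad s(w)=\frac{w^2}\alpha+O(w^4),\qquad h_0'(2/\alpha)=-\frac\alpha{\alpha-2}.$$

Eliminating $w$ gives (6). ∎
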